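# Feature learning under power-law data: scaling laws and efficient estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well an infinitely wide ReLU network can be learned from Gaussian inputs whose covariance eigenvalues decay as $j^{-\alpha}$, with $\alpha>1$. The teacher has Gaussian weights, and in each layer the strengths of its units follow a power law of their own. We prove two results. First, at any depth, the smallest excess risk achievable with $n$ noisy samples and a model of $P$ bits is $n^{-(1-1/\beta)}+P^{-(\beta-1)}$ up to logarithms, where $\beta$ is the smallest of the data and layer exponents. Second, for one hidden layer, polynomial-time estimators come arbitrarily close to the optimal exponent in $n$, and attain it when the data exponent is strictly the smaller one. On the same problem, the risk of every kernel method stays above a negative power of $\log n$. Both results rest on one geometric fact: under a power law, polynomially many random directions are separated at a resolution that a grid of polynomial size can reach.

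## 1 Introduction

Suppose that we observe $n$ independent pairs $(x_i,y_i)$, where $x_i\sim\gamma$, $y_i=f_\star(x_i)+\varepsilon_i$, and the noise $\varepsilon_i\sim\mathcal N(0,\sigma_\varepsilon^2)$ has a fixed positive variance. A predictor $\hat f$ is judged by its excess risk

$$R(\hat f)=\mathbb E_{x\sim\gamma}\big[(\hat f(x)-f_\star(x))^2\big].\tag{1.1}$$

For large neural networks, the risk is observed to fall as a power of the sample size and of the model size (Kaplan et al., 2020; Hoffmann et al., 2022). Two explanations have been studied in depth.

The first places the power law in the *data*:

$$\gamma=\mathcal N(0,\Sigma),\qquad \Sigma=\mathrm{diag}(\sigma_j),\qquad \sigma_j\propto j^{-\alpha},\qquad \mathrm{Tr}\,\Sigma=1.\tag{1.2}$$

For linear models this is the classical capacity condition (Caponnetto and De Vito, 2007; Maloney et al., 2022; Bahri et al., 2024). Wortsman and Loureiro (2025) carried it to non-linear features. They showed that, for $\alpha>1$, polynomial inner-product kernels inherit the exponent of the data. In this line of work the features are fixed before any label is seen.

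The second places the power law in the *task*. The target is a sum of many units of decreasing strength, which the learner discovers one after another (Michaud et al., 2023; Ren et al., 2025; Ben Arous et al., 2025; Defilippis et al., 2025). Here the features are learned but, as Wortsman and Loureiro point out, the teacher–student analyses keep the inputs isotropic. This leaves the following question.

> *Which scaling law results when both the data and the task follow power laws, and can an efficient learner attain it?*

We take $\alpha>1$ and infinitely many coordinates in (1.2), so that $x\in\ell^2$. The teacher is a ReLU network with $H$ infinitely wide hidden layers:

$$h^0(x)=x,\qquad h_i^\ell(x)=\sqrt{\sigma_i^{(\ell)}}\;\mathrm{ReLU}\big(\langle w_i^\ell,h^{\ell-1}(x)\rangle\big),\qquad f_\star(x)=\langle w^{H+1},h^H(x)\rangle.\tag{1.3}$$

All weights are independent standard Gaussians. Layer $\ell$ has the profile $\sigma_i^{(\ell)}\propto i^{-\alpha_\ell}$, with $\alpha_\ell>1$ and $\sum_i\sigma_i^{(\ell)}=1$. The learner knows $\Sigma$ and the law of the teacher, and risks are averaged over the teacher. Our **main contributions** are:

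- **Optimal scaling law.** For every depth, we determine the best achievable risk as a function of sample size and model size, up to logarithms. It is governed by $\beta=\min(\alpha,\alpha_1,\dots,\alpha_H)$ (Theorem 1).
- **Learning in polynomial time.** For $H=1$ and every pair of exponents, we give polynomial-time estimators whose exponent is arbitrarily close to the Bayes-optimal one (Theorem 2). They recover a polynomially growing number of strongly correlated neurons.

The proof also shows that learning the features is indispensable here: no kernel method has a power-law learning curve (Corollary 1).

### Further related works

**Non-linear models on power-law data.** Rizzi et al. (2026) derive sharp learning curves for polynomial kernels. Paquette et al. (2026) prove that polynomial random features preserve the data exponent, and Karkada et al. (2025) predict kernel learning curves from the covariance. Feature learning on such data has been analysed for a single neuron, by Wu et al. (2023) for ReLU and by Braun et al. (2026) for phase retrieval.

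**Scaling laws for wide teachers.** The closest result to Theorem 1 is that of Nguyen and Barbier (2026). For one hidden layer of width proportional to the dimension, they find a regime in which the Bayes-optimal error scales as $n^{-(1-1/\alpha_1)}$, in our notation. Jeon and Van Roy (2024) give information-theoretic upper bounds for infinitely wide two-layer teachers. Suzuki and Akiyama (2021) separate networks from linear estimators for teachers with decaying coefficients in fixed dimension. Yehudai and Shamir (2019) show that random features cannot efficiently fit one ReLU on isotropic data. We know of no earlier matching bounds that involve both a data exponent and task exponents in a ReLU network.

**Algorithms for two-layer networks.** Tensor methods learn non-degenerate networks whose width is polynomial in the dimension (Janzamin et al., 2015; Awasthi et al., 2021), with polynomial rather than optimal sample complexity. In the worst case, correlational statistical-query algorithms need time exponential in the width (Diakonikolas et al., 2020). Our estimator borrows four ideas: score functions from Janzamin et al. (2015), Fourier reweighting from Goyal et al. (2014), Fourier tests in logarithmic dimension from Qiao et al. (2022), and bias removal by a Taylor expansion on independent batches from Nemirovski (2000) and Koltchinskii and Li (2023).

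### Notation

The norms of $\ell^2$ and $L^2(\gamma)$ are $|\cdot|$ and $\|\cdot\|$, and $\|\cdot\|_*$ is the nuclear norm. The whitened input $z=\Sigma^{-1/2}x$ is a sequence of independent standard Gaussians, and $Z$ is a standard Gaussian scalar. $\Pi_D$ keeps the first $D$ coordinates. The sine of the angle between two lines, $\sin\angle(u,v)$, is a metric on lines. Constants $c,C>0$ depend only on the exponents, $H$, $\sigma_\varepsilon$ and, where it appears, $\delta$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of a logarithm. A quantity is *negligible* if it decays faster than every power of the large parameter.

## 2 Main results

The teacher has infinitely many weights, but only finitely many of them are visible at a given sample size.

**Definition 1 (Effective number of parameters).** Set $\sigma^{(0)}=(\sigma_j)_j$ and $\sigma^{(H+1)}=(1,0,0,\dots)$, and let

$$d_{\rm eff}(n)=\sum_{\ell=1}^{H+1}\sum_{i,j\ge1}\min\big(1,\;n\,\sigma_i^{(\ell)}\sigma_j^{(\ell-1)}\big).$$

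Write $\alpha_0=\alpha$ and $\beta=\min_{0\le\ell\le H}\alpha_\ell$. At most $X(1+\log X)$ pairs satisfy $ij\le X$, so

$$d_{\rm eff}(n)\le Cn^{1/\beta}\log n.\tag{2.1}$$

This is the divisor count that Wortsman and Loureiro (2025) use to order kernel eigenvalues. Here it counts weights.

### 2.1 The optimal scaling law

Let $\mathcal R(n,P)$ be the infimum of $\mathbb E R(\hat f)$ over all estimators that use $n$ samples and take values in some fixed set of at most $2^P$ functions. With no restriction on the values we write $\mathcal R(n,\infty)$, which is the Bayes risk.

Counting weights gives an upper bound on $\mathcal R$. For the count to be sharp, the hidden units must not be redundant. This is not obvious, since the data have bounded effective dimension and two typical units have a correlation of order one. The next statement shows that, up to logarithms, $M$ units nevertheless have the nuclear norm of $M$ orthonormal functions.

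**Proposition 1.** Fix a layer $1\le\ell\le H$ and a set of $M$ of its units. Let $\Gamma$ be the Gram matrix in $L^2(\gamma)$ of the functions $g_i=\mathrm{ReLU}(\langle w_i^\ell,h^{\ell-1}(\cdot)\rangle)$. For all large $M$,

$$\mathbb E\,\mathrm{Tr}\,\Gamma^{1/2}\ \ge\ M(\log M)^{-C}.$$

**Theorem 1.** Let $H\ge0$ and $n_*=\min(n,P^\beta)$. For all large $n_*$,

$$(\log n_*)^{-C}\ \le\ \frac{\mathcal R(n,P)}{n^{-(1-1/\beta)}+P^{-(\beta-1)}}\ \le\ (\log n_*)^{C}.$$

The upper bound is attained by least squares over a class of sparse ReLU networks of depth $H$, with quantized weights and clipped output.

*Sketch of the proof.* For the upper bound, delete every weight with $n\sigma_i^{(\ell)}\sigma_j^{(\ell-1)}<1$. At most $d_{\rm eff}(n)$ weights remain, and the error incurred is $O(d_{\rm eff}(n)/n)$. For the lower bound, take about $n^{1/\alpha_\ell}$ units of layer $\ell$ whose strength is slightly below $1/n$. The data cannot reveal whether the weights leaving such a unit have been negated. By Proposition 1, these ambiguities cannot compensate one another. The full proof is in Appendix B. ∎

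Proposition 1 also limits every method with fixed features.

**Corollary 1.** Let $H\ge1$, and let $V\subset L^2(\gamma)$ be a random subspace of dimension at most $m$, independent of the teacher. For large $m$,

$$\mathbb E\,\mathrm{dist}(f_\star,V)^2\ge(\log m)^{-C}.$$

Hence kernel ridge regression has risk at least $(\log n)^{-C}$, for every ridge and every kernel chosen without the labels. The same holds for models with polynomially many random features.

**Remark 1 (Role of the activation).** Take $H=1$ and replace ReLU by the sine. The covariance of the teacher is then dominated by the Gaussian kernel, whose eigenvalues are at most $m^{-\alpha+o(1)}$ (Fasshauer et al., 2010, Theorem 3). Clipped least squares on its top $n^{1/\alpha}$ eigenfunctions has risk at most $n^{-(1-1/\alpha)+o(1)}$, whatever $\alpha_1$ is. So counting weights does not give the right exponent for every activation.

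### 2.2 Learning in polynomial time

The estimator of Theorem 1 searches over exponentially many networks. We now take $H=1$ and write $\zeta=\alpha_1$. In whitened coordinates,

$$f_\star=\sum_{i\ge1}a_i\,\mathrm{ReLU}(\langle v_i,z\rangle),\qquad a_i\sim\mathcal N(0,\sigma_i^{(1)}),\qquad v_i\sim\mathcal N(0,\Sigma).$$

**Theorem 2.** For all $\alpha,\zeta>1$ and $\delta\in(0,1)$, the estimator described below runs in time polynomial in $n$ and satisfies

$$\mathbb E R(\hat f)\ \le\ C(\log n)^C\,n^{-(1-1/\alpha)}+C\,n^{-(1-\delta)(1-1/\zeta)}.$$

If $\alpha<\zeta$ and $\delta$ is small, this is the Bayes risk up to logarithms. In all cases, the supremum of the exponents achievable in polynomial time is the Bayes-optimal exponent $1-1/\min(\alpha,\zeta)$.

Running time counts arithmetic operations and evaluations of elementary functions and of the sine integral $\mathrm{Si}$. Only the first $n$ coordinates of each input are read.

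**The estimator.** Put $L=\log n$. With constants $C_1,C_2$ fixed in Appendix C, set

$$\omega=C_1L^{\alpha/2},\quad d_0=\lceil C_2L\rceil,\quad d_1=\lceil n^{\delta/8}\rceil,\quad \Delta=L^{-\alpha},\quad \Omega=L^{\alpha+1},\quad K=\Big\lceil\frac{18\alpha}{\delta(\alpha-1)}\Big\rceil.$$

Let $\bar y$ be the label clipped to $[-L^4,L^4]$. Split the sample into $K+4$ equal batches, so that each step uses fresh data. For a finitely supported $\xi$, let $\hat G(\xi)$ be the average of $\bar y\,T_\xi(z)$ over the current batch, where

$$T_\xi(z)=z\sin\langle\xi,z\rangle-\xi\cos\langle\xi,z\rangle.$$

We also use a band-limited version of the absolute value,

$$\psi_R(t)=\tfrac2\pi\big(t\,\mathrm{Si}(Rt)+R^{-1}\cos Rt\big).$$

1. **Search.** Let $\mathcal P=\{p\in\sqrt{\sigma_{d_0}}\,\mathbb Z^{d_0}:\sum_jp_j^2/\sigma_j\le2d_0\}$. For each $p\in\mathcal P$, normalize $\Pi_{d_1}\hat G(\omega p)$ to a unit vector $u$, called a candidate.

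2. **Screening.** Give each candidate the score $|\Pi_{d_1}\hat G(\Omega u)|$, and discard it if the score is below $n^{-1/2+\delta/4}$. Keep a remaining candidate if it has the highest score among those at sine distance at most $\Delta/2$ from it. Ties are broken by a fixed order.

3. **Debiasing.** For each kept $u$ and each power of two $D\le n$, compute $\Pi_D\hat G(\Omega u)$ on $K+1$ batches. Divide all the results by the norm of the first, obtaining $p_0,\dots,p_K$. With $R=D^{(\alpha-1)/3}$, form the feature

$$F_{u,D}(z)=\sum_{k=0}^K\frac{\psi_R^{(k)}(\langle p_0,z\rangle)}{k!}\prod_{l=1}^k\langle p_l-p_0,z\rangle.$$

4. **Regression.** Fit $\bar y$ by least squares on all the $F_{u,D}$ and on $z_1,\dots,z_{\lceil n^{1/\alpha}\rceil}$. Clip the result to $[-L^4,L^4]$.

Any candidate or feature that would require a division by zero is skipped.

*Sketch of the proof.* The mean of $\hat G(\xi)$ is a combination of the $v_i$, in which $v_i$ is damped by $\exp(-\mathrm{dist}(\xi,\mathbb Rv_i)^2/2)$. Polynomially many $v_i$ are at least about $L^{(1-\alpha)/2}$ apart, so near $\xi=\omega v_i$ only neuron $i$ contributes. The kink of the ReLU keeps its signal within a polylogarithmic factor of $|a_i|$ at this frequency. The same resolution $L^{(1-\alpha)/2}$ is reached by a grid on $O(L)$ coordinates, which has $e^{O(L)}$ points.

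Steps 1 and 2 therefore locate every neuron with $a_i^2\ge n^{-1+\delta}$. Plugging the noisy directions into a ReLU would create biases that could add up over the neurons. Step 3 removes these biases, and the remaining errors add in squares. The full proof is in Appendix C. ∎

**Remark 2.** Some comments on the scope of Theorem 2.

- The power law is what makes the search affordable. For isotropic inputs in dimension $d$, a grid that approximates every direction has exponentially many points in $d$.
- The degree of the polynomial running time grows as $\delta\to0$. We do not know whether this is necessary when $\zeta\le\alpha$.
- The estimator is not gradient descent, and the theorem makes no claim about the exponent that gradient descent reaches.

**Example 1 (The data are the bottleneck).** For $\alpha=1.3$ and $\zeta=2$, the Bayes risk is $\tilde\Theta(n^{-3/13})$ and is attained in polynomial time. This is also the rate for a linear teacher ($H=0$). Learning the whole network costs only logarithmic factors more than linear regression.

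**Example 2 (The task is the bottleneck).** For $\alpha=3$ and $\zeta=3/2$, the Bayes risk is $\tilde\Theta(n^{-1/3})$, and reaching it takes a model of $\tilde\Theta(n^{2/3})$ bits. Making the data more anisotropic does not improve either exponent.

## Conclusion

We determined the optimal scaling law for random ReLU networks of any depth on power-law data. The two usual sources of scaling laws combine by a simple rule: the slowest decay, among the input and the hidden layers, sets the exponent. Fixed features cannot produce a power law on this problem. For one hidden layer, learned features approach the optimal exponent in polynomial time, so anisotropy brings a computational benefit as well as a statistical one. Efficient learning of deeper teachers, the behaviour of gradient descent and the exact logarithmic factors remain open.

## References

- Awasthi, Tang, Vijayaraghavan (2021). Efficient algorithms for learning depth-2 neural networks with general ReLU activations. *NeurIPS*.
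- Bahri, Dyer, Kaplan, Lee, Sharma (2024). Explaining neural scaling laws. *PNAS*.
- Ben Arous, Erdogdu, Vural, Wu (2025). Learning quadratic neural networks in high dimensions: SGD dynamics and scaling laws.
- Braun, Loureiro, Minh, Imaizumi (2026). Fast escape, slow convergence: learning dynamics of phase retrieval under power-law data.
- Caponnetto, De Vito (2007). Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*
- Defilippis et al. (2025). Scaling laws and spectra of shallow neural networks in the feature learning regime.
- Diakonikolas, Kane, Kontonis, Zarifis (2020). Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks. *COLT*.
- Fasshauer, Hickernell, Woźniakowski (2010). Rate of convergence and tractability of the radial function approximation problem. arXiv:1012.2605.
- Goyal, Vempala, Xiao (2014). Fourier PCA and robust tensor decomposition. *STOC*.
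- Györfi, Kohler, Krzyżak, Walk (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.
- Hoffmann et al. (2022). Training compute-optimal large language models.
- Janzamin, Sedghi, Anandkumar (2015). Beating the perils of non-convexity: guaranteed training of neural networks using tensor methods.
- Jeon, Van Roy (2024). Information-theoretic foundations for neural scaling laws.
- Kaplan et al. (2020). Scaling laws for neural language models.
- Karkada, Turnbull, Liu, Simon (2025). Predicting kernel regression learning curves from only raw data statistics. arXiv:2510.14878.
- Koltchinskii, Li (2023). Functional estimation in high-dimensional and infinite-dimensional models.
- Laurent, Massart (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*
- Maloney, Roberts, Sully (2022). A solvable model of neural scaling laws.
- Michaud, Liu, Girit, Tegmark (2023). The quantization model of neural scaling. *NeurIPS*.
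- Nemirovski (2000). *Topics in Non-Parametric Statistics*. Saint-Flour lecture notes.
- Nguyen, Barbier (2026). Sharp feature-learning transitions and Bayes-optimal neural scaling laws in extensive-width networks. arXiv:2605.10395.
- Paquette, Xiao, Zhu (2026). Power-law spectrum of the random feature model. arXiv:2603.14578.
- Qiao, Guruganesh, Rawat, Dubey, Zaheer (2022). A Fourier approach to mixture learning. *NeurIPS*.
- Ren, Nichani, Wu, Lee (2025). Emergence and scaling laws in SGD learning of shallow neural networks.
- Rizzi, Wortsman Zurich, Loureiro (2026). Learning between the peaks: sharp asymptotics for kernel ridge regression under power-law anisotropy. arXiv:2608.28564.
- Suzuki, Akiyama (2021). Benefit of deep learning with non-convex noisy gradient descent. *ICLR*.
- Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- Wortsman, Loureiro (2025). Kernel ridge regression under power-law data: spectrum and generalization. arXiv:2510.04780.
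- Wu, Zou, Chen, Braverman, Gu, Kakade (2023). Finite-sample analysis of learning high-dimensional single ReLU neuron. *ICML*.
- Yehudai, Shamir (2019). On the power and limitations of random features for understanding neural networks. *NeurIPS*.

## Appendix A. Preliminaries

### A.1 Moments and least squares

Let $h,h'\in\ell^2$ be independent of the weights of some layer, possibly the output layer, and let $h_+,h'_+$ be their images under it. ReLU is 1-Lipschitz and each profile sums to one. Minkowski's inequality therefore gives, for $q\ge2$,

$$\mathbb E|h_+-h'_+|^q\le q^{q/2}\,\mathbb E|h-h'|^q.\tag{A.1}$$

Likewise $\mathbb E|x|^q\le q^{q/2}$. Taking $h'=0$ yields $\mathbb E|f_\star(x)|^q\le q^{q(H+2)/2}$ and $\mathbb E(h_j^\ell(x))^4\le C(\sigma_j^{(\ell)})^2$.

Let $\bar y$ be $y$ clipped at $B=(\log n)^{H+3}$, and let $\bar f(x)$ be its conditional mean given $x$ and the teacher. The choice $q=\log^2n$ shows that

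$$\mathbb E\|\bar f-f_\star\|^2\le\mathbb E(y-\bar y)^2\le B^{2-q}\,\mathbb E|y|^q\quad\text{is negligible.}\tag{A.2}$$

**Lemma A.1** (Györfi et al., 2002, Theorems 7.1 and 11.3)**.** Consider $n$ i.i.d. samples with labels bounded by $B$ and regression function $\bar f$.

(a) Least squares over a finite class $\mathcal F$ of functions bounded by $B$ satisfies
$$\mathbb E\|\hat f-\bar f\|^2\le2\min_{g\in\mathcal F}\|g-\bar f\|^2+CB^2(1+\log|\mathcal F|)/n.$$

(b) Least squares over a linear space $V$, followed by clipping at $B$, satisfies
$$\mathbb E\|\hat f-\bar f\|^2\le8\inf_{g\in V}\|g-\bar f\|^2+CB^2(1+\log n)\dim V/n.$$

These results are stated for finite-dimensional covariates. To use them here, take as covariate the vector of values of the functions in $\mathcal F$, or of a basis of $V$, and apply Pythagoras' theorem.

### A.2 Separation of random directions

The inputs $x$ and the vectors $v_i$ have the same law, so the next lemma applies to both.

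**Lemma A.2.** Let $v,v'\sim\mathcal N(0,\Sigma)$ be independent and $D\ge1$. Each of the following fails with probability at most $e^{-D/16}$:

$$\mathrm{dist}(v,\mathbb Rv')^2\ge\tfrac12D\sigma_{D+1},\qquad \sum_{j\le D}v_j^2/\sigma_j\le2D,\qquad |v-\Pi_Dv|^2\le CD^{1-\alpha}.$$

Moreover $\mathbb P(|v|>t)\le2e^{-ct^2}$.

*Proof.* Let $Q=\sum_j\theta_jZ_j^2$ with $\theta_j\ge0$. By Laurent and Massart (2000, Lemma 1), each of the events

$$Q\le\mathbb EQ-2|\theta|\sqrt t,\qquad Q\ge\mathbb EQ+2|\theta|\sqrt t+2t\max_j\theta_j$$

has probability at most $e^{-t}$. This gives the tail bound for $|v|$ and, with $t=D/16$, the second and third claims.

For the first, condition on $v'$. The projection of $v$ orthogonal to $v'$ is Gaussian, and by interlacing the $j$-th eigenvalue of its covariance is at least $\sigma_{j+1}$. Its squared norm thus dominates $\sigma_{D+1}\chi^2_D$. Apply the lower tail bound with $t=D/16$. ∎

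**Lemma A.3.** Fix $\ell$, let $x,x'\sim\gamma$ be independent, and put $L=\log M$. Except with probability negligible in $M$, the norms of $h^\ell(x)$ and $h^\ell(x')$ lie in $[L^{-C},L^C]$, and $\sin\angle(h^\ell(x),h^\ell(x'))\ge L^{-C}$.

*Proof.* For $\ell=0$, use Lemma A.2 with $D=\lceil L^2\rceil$ and $t=L$.

For the induction step, homogeneity lets us assume that the inputs $h,h'$ of layer $\ell$ are unit vectors at an angle $\theta$ with $\sin\theta\ge\eta=L^{-C}$. For a Gaussian $w$, write

$$\langle w,h\rangle=\cos\theta\,\langle w,h'\rangle+\sin\theta\,Z,$$

with $Z$ independent of $\langle w,h'\rangle$. The event $\{-\eta\le\langle w,h'\rangle\le0,\ Z\ge2\}$ has probability at least $c\eta$. On it, the unit is inactive at $h'$ and has pre-activation at least $\eta$ at $h$.

Let $D=\lceil L^2/\eta\rceil$. Except with probability $2e^{-cL^2}$, the first $D$ units include one of this kind and one with the roles of $h,h'$ exchanged. The corresponding $2\times2$ minor of $(h_+,h'_+)$ has absolute value at least $\sigma_D^{(\ell)}\eta^2$. Hence

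$$|h_+|\,|h'_+|\sin\angle(h_+,h'_+)\ge\sigma_D^{(\ell)}\eta^2.$$

Also $|h_+|,|h'_+|\le L$ except with negligible probability. All the claims follow, with a larger $C$. ∎

### A.3 Plane waves

**Lemma A.4.** Let $\xi_1,\dots,\xi_m\in\ell^2$ satisfy $|\xi_i\pm\xi_k|^2\ge2\log m$ for $i\ne k$. Then the Gram matrices of $(\cos\langle\xi_i,z\rangle)_i$ and of $(\sin\langle\xi_i,z\rangle)_i$ have operator norm at most $2$. If in addition $|\xi_i|\le\Omega$, and the vectors $\xi_i,t_i$ are finitely supported, then

$$\mathbb E\Big(\sum_i\langle t_i,T_{\xi_i}(z)\rangle\Big)^2\le2(1+\Omega^2)\sum_i|t_i|^2.\tag{A.3}$$

*Proof.* The Gram entries are $\frac12(e^{-|\xi_i-\xi_k|^2/2}\pm e^{-|\xi_i+\xi_k|^2/2})$, so each absolute row sum is at most $2$.

The sum in (A.3) equals $\langle W,z\rangle-\mathrm{div}\,W$ for the field $W=\sum_it_i\sin\langle\xi_i,z\rangle$. Gaussian integration by parts bounds its second moment by $\mathbb E|W|^2+\mathbb E\|\nabla W\|_{\rm HS}^2$. Since $\nabla W=\sum_i(t_i\otimes\xi_i)\cos\langle\xi_i,z\rangle$, the two Gram bounds give (A.3). ∎

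Let $\kappa(s)=\mathbb E[\mathbf 1_{Z>0}\sin(sZ)]$. This function is odd, $|\kappa|\le1/2$, and $\kappa'(s)=\mathbb E[\mathrm{ReLU}(Z)\cos(sZ)]$. Integration by parts on the half-line gives, as $s\to\infty$,

$$\kappa(s)\sim\frac1{\sqrt{2\pi}\,s},\qquad \kappa'(s)\sim-\frac1{\sqrt{2\pi}\,s^2}.\tag{A.4}$$

By Gaussian integration by parts, and by splitting $\xi$ along and across $v$,

$$\mathbb E\big[\mathrm{ReLU}(\langle v,z\rangle)T_\xi(z)\big]=v\,\mathbb E\big[\mathbf 1_{\langle v,z\rangle>0}\sin\langle\xi,z\rangle\big]=v\,e^{-\mathrm{dist}(\xi,\mathbb Rv)^2/2}\,\kappa\Big(\frac{\langle\xi,v\rangle}{|v|}\Big).\tag{A.5}$$

## Appendix B. The scaling law

### B.1 Proof of Proposition 1

Put $L=\log M$. Draw fresh inputs $x_1,\dots,x_M$ and let $X_{ik}=g_i(x_k)$. Given the weights, $\mathbb E[XX^\top]=M\Gamma$. The trace of the square root is concave, so

$$\mathbb E\|X\|_*\le\sqrt M\;\mathbb E\,\mathrm{Tr}\,\Gamma^{1/2}.\tag{B.1}$$

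Let $h_k=h^{\ell-1}(x_k)$. With probability at least $1/2$, the conclusion of Lemma A.3 holds for all pairs $h_k,h_{k'}$. Condition on such vectors, which are independent of the $w_i^\ell$. With the constant $C$ of that lemma, set $s=L^{C+1}$ and

$$Y_{ik}=-\cos\big(s\langle w_i^\ell,h_k\rangle/|h_k|\big).$$

By (A.4),

$$\mathbb E\langle X,Y\rangle=-M\kappa'(s)\sum_k|h_k|\ge M^2L^{-C'}.$$

We bound $\|Y\|_{\rm op}$ with the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). It states that independent positive semidefinite $M\times M$ matrices $S_i$ with $\|S_i\|_{\rm op}\le b$ and $\|\sum_i\mathbb ES_i\|_{\rm op}\le\mu$ satisfy

$$\mathbb P\Big(\Big\|\sum_iS_i\Big\|_{\rm op}\ge u\Big)\le M(e\mu/u)^{u/b}\qquad\text{for }u\ge e\mu.$$

The rows of $Y$ are independent and have squared norm at most $M$. By Lemma A.4, their second-moment matrix has norm at most $2$. Taking $b=M$, $\mu=2M$ and $u=ML^2$ shows that $\|Y\|_{\rm op}\le L\sqrt M$ except with negligible probability.

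Since $\mathbb E\langle X,Y\rangle^2$ is at most polynomial in $M$, the exceptional event contributes negligibly to $\mathbb E\langle X,Y\rangle$. From $\langle X,Y\rangle\le\|X\|_*\|Y\|_{\rm op}$ we get $\mathbb E\|X\|_*\ge M^{3/2}L^{-C''}$, and (B.1) concludes the proof. ∎

### B.2 Hidden units are visible at the output

Fix $0\le\ell\le H$. Let $\pi_i$ negate all the weights that leave unit $i$ of layer $\ell$. This involution preserves the law of the teacher. Write $\mathbb E_\ell$ for the expectation over the weights above layer $\ell$.

**Lemma B.1.** There is a function $J_i$ of the weights above layer $\ell$, odd under $\pi_i$, with $\mathbb EJ_i^2=1$ and $\mathbb E_\ell[J_if_\star]=2^{\ell-H}h_i^\ell$.

*Proof.* Propagate the $i$-th basis vector $e^\ell$ through the upper layers with the ReLU removed:

$$e_j^k=\sqrt{\sigma_j^{(k)}}\,\langle w_j^k,e^{k-1}\rangle,\qquad J_i=\langle w^{H+1},e^H\rangle.$$

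Then $J_i$ is odd under $\pi_i$. Each layer preserves the expected squared norm of $e^k$. Each hidden layer halves the expectation of $\langle h^k,e^k\rangle$, because $\mathbb E[\mathrm{ReLU}(\langle w,h\rangle)\langle w,e\rangle]=\frac12\langle h,e\rangle$. ∎

### B.3 Proof of Corollary 1

Condition on $V$ and let $P_V$ be the projection onto it. Take $M=m^2$ units of the first layer, and let $A:\mathbb R^M\to L^2(\gamma)$ have columns $g_i$. Then

$$\mathrm{Tr}\,\Gamma^{1/2}=\|A\|_*\le\sqrt m\,\|A\|_{\rm HS}+\sqrt M\,\|(I-P_V)A\|_{\rm HS}.$$

Taking expectations, dividing by $M$ and using Proposition 1 gives

$$(\log M)^{-C}\le m^{-1/2}+\big(\mathbb E\,\mathrm{dist}(g_1,V)^2\big)^{1/2}.$$

By Lemma B.1 and Cauchy–Schwarz, $\mathrm{dist}(h_1^1,V)^2\le4^{H-1}\,\mathbb E_1\mathrm{dist}(f_\star,V)^2$. Since $h_1^1$ is a constant multiple of $g_1$, the bound follows. A kernel predictor lies in the span of the $n$ functions $k(x_i,\cdot)$, and this span is independent of the teacher. ∎

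### B.4 Proof of Theorem 1

**Lower bound in $n$.** We follow Assouad's method. Fix a layer $\ell$ with $\alpha_\ell=\beta$, and consider its units $M<i\le2M$.

If $\ell=0$, let $g_i=\varphi_i=z_i$. Otherwise, let $A=U\Gamma^{1/2}$ be the polar decomposition of the operator with columns $g_i$, and let $\varphi_i$ be the columns of $U$, so that $\sum_i\langle g_i,\varphi_i\rangle=\mathrm{Tr}\,\Gamma^{1/2}$. In both cases the $\varphi_i$ do not depend on the weights above layer $\ell$, and $\sum_i\langle g,\varphi_i\rangle^2\le\|g\|^2$ for every $g$. Proposition 1 and Cauchy–Schwarz give

$$\mathbb E\sum_i\langle g_i,\varphi_i\rangle^2\ge M(\log M)^{-C}.\tag{B.2}$$

Let $f_i'$ be the teacher after applying $\pi_i$. Set $t_i=\langle f_\star-f'_i,\varphi_i\rangle$ and $Q_i=\|f_\star-f'_i\|^2\ge t_i^2$. The Kullback–Leibler divergence between the two laws of the sample is $nQ_i/(2\sigma_\varepsilon^2)$. When $nQ_i\le\sigma_\varepsilon^2$, their total variation distance is therefore at most $1/2$. The mean squared errors of $\langle\hat f,\varphi_i\rangle$ under the two teachers then add up to at least $t_i^2/4$. Averaging over the teacher,

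$$\mathbb ER(\hat f)\ge\frac18\sum_i\mathbb E\big[t_i^2\,\mathbf 1_{nQ_i\le\sigma_\varepsilon^2}\big]\ge\frac18\sum_i\Big(\mathbb Et_i^2-\frac n{\sigma_\varepsilon^2}\mathbb EQ_i^2\Big).$$

Lemma B.1 gives $\mathbb E_\ell[J_it_i]=2^{\ell-H+1}\langle h_i^\ell,\varphi_i\rangle$, so $\mathbb Et_i^2\ge c\,\sigma_i^{(\ell)}\,\mathbb E\langle g_i,\varphi_i\rangle^2$. Applying $\pi_i$ has the same effect as negating $h_i^\ell$, so (A.1) gives $\mathbb EQ_i^2\le C(\sigma_i^{(\ell)})^2$. With (B.2),

$$\mathbb ER(\hat f)\ge M^{1-\beta}\big(c(\log M)^{-C}-CnM^{-\beta}\big).$$

Choosing $M=\lceil n^{1/\beta}(\log n)^{C'}\rceil$ with $C'$ large yields

$$\mathcal R(n,\infty)\ge n^{1/\beta-1}(\log n)^{-C}.\tag{B.3}$$

**Upper bound.** For an integer $t$, call the weight $w_{ij}^\ell$ active if $t\sigma_i^{(\ell)}\sigma_j^{(\ell-1)}\ge1$. Let $\mathcal F_t$ consist of the networks (1.3) whose active weights lie in $t^{-1}\mathbb Z\cap[-t,t]$ and whose other weights vanish. There are at most $d_{\rm eff}(t)$ active weights, so $\log|\mathcal F_t|\le Ct^{1/\beta}\log^2t$ by (2.1).

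Round the teacher towards zero to obtain $\tilde f\in\mathcal F_t$, with weights $\tilde w$ and layers $\tilde h^\ell$. Both $\tilde w_{ij}$ and $w_{ij}-\tilde w_{ij}$ are centred with variance at most $1$. For active weights, the latter variance is $O(t^{-2})$. Writing $\langle w,h\rangle-\langle\tilde w,\tilde h\rangle=\langle w-\tilde w,h\rangle+\langle\tilde w,h-\tilde h\rangle$ gives

$$\mathbb E|h^\ell-\tilde h^\ell|^2\le2\,\mathbb E|h^{\ell-1}-\tilde h^{\ell-1}|^2+C\sum_{(i,j)\text{ inactive}}\sigma_i^{(\ell)}\sigma_j^{(\ell-1)}+Ct^{-2},$$

and similarly for the output. Hence $\mathbb E\|\tilde f-f_\star\|^2\le Cd_{\rm eff}(t)/t$.

By Lemma A.1(a) and (A.2), least squares over the clipped class, using $t$ samples, has risk $\tilde O(t^{1/\beta-1})$. Take $t=\lfloor n_*(\log n_*)^{-C'}\rfloor$, with $C'$ large enough that $|\mathcal F_t|\le2^P$.

**Lower bound in $P$.** Suppose an estimator takes values in a class $\mathcal F$ with $|\mathcal F|\le2^P$. Its risk is at least $e=\mathbb E\min_{g\in\mathcal F}\|g-f_\star\|^2$. By Lemma A.1(a) and (A.2), least squares over the clipped class with $n'$ samples has risk at most $8e+\tilde O(P/n')$. This risk must respect (B.3). Taking $n'=\lceil P^\beta(\log P)^{C'}\rceil$ with $C'$ large gives $e\ge P^{1-\beta}(\log P)^{-C}$. ∎

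## Appendix C. The polynomial-time estimator

This appendix proves Theorem 2. Throughout, $n$ is large and $L=\log n$.

### C.1 Typical teachers and samples

Let $A=30/(\zeta-1)$ and $N=\lceil n^A\rceil$, so that $\mathbb E\sum_{i>N}a_i^2=O(n^{-30})$. There are constants $c_0,C_0$ such that the following hold with probability $1-O(n^{-2})$.

- **(T1)** For all distinct $i,k\le N$: $\ \mathrm{dist}(v_i,\mathbb Rv_k)\ge r:=c_0L^{(1-\alpha)/2}$, $\ |v_i|\le L$ and $|a_i|\le Li^{-\zeta/2}$.
- **(T2)** For all $i\le N$ and $D\ge C_0L$: $\ \sum_{j\le D}v_{ij}^2/\sigma_j\le2D$ and $|v_i-\Pi_Dv_i|^2\le CD^{1-\alpha}$.
- **(T3)** $\|\bar f-\sum_{i\le N}a_i\mathrm{ReLU}(\langle v_i,\cdot\rangle)\|\le n^{-10}$.

The first two follow from Lemma A.2, Gaussian tails and a union bound, taking $D$ to be a large multiple of $L$ for (T1). The third follows from (A.2) and Markov's inequality. Note that (T1) implies $|v_i|\ge r$ and $\sin\angle(v_i,v_k)\ge r/L\ge\Delta$.

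Fix such a teacher and let $G(\xi)=\mathbb E[\bar y\,T_\xi(z)]$. For $|\xi|=\tilde O(1)$, combining (A.5), (T3) and the case $m=1$ of (A.3) gives, in $\ell^2$ norm,

$$G(\xi)=\sum_{i\le N}a_iv_i\,e^{-\mathrm{dist}(\xi,\mathbb Rv_i)^2/2}\,\kappa\Big(\frac{\langle\xi,v_i\rangle}{|v_i|}\Big)+O(n^{-9}).\tag{C.1}$$

The grid has polynomial size. Indeed, $\sum_{k\in\mathbb Z}e^{-bk^2}\le3/\sqrt b$ for $0<b\le1$, so

$$|\mathcal P|\le e^{2d_0}\prod_{j\le d_0}\sum_{k\in\mathbb Z}e^{-k^2\sigma_{d_0}/\sigma_j}\le e^{2d_0}\prod_{j\le d_0}3(d_0/j)^{\alpha/2}\le(3e^{2+\alpha/2})^{d_0}=n^{O(1)}.$$

It can be listed coordinate by coordinate, since every admissible prefix extends by zeros to a point of $\mathcal P$. All four steps thus take polynomial time.

Each batch is independent of the frequencies at which it is evaluated, and these frequencies have norm $\tilde O(1)$. Each coordinate of $\bar y\,T_\xi(z)$ is sub-Gaussian with parameter $\tilde O(1)$. Hence, except with negligible probability,

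$$|\Pi_D(\hat G(\xi)-G(\xi))|=\tilde O\big(\sqrt{D/n}\big)\tag{C.2}$$

for all $D\le n$ and all frequencies used in Step 1, in Step 2 and on the first batch of Step 3. For $D=d_1$ this error is at most $n^{-1/2+\delta/8}$.

Let $\mathcal E$ be the event that (T1)–(T3) and (C.2) hold. Define the set of strong neurons by

$$I=\{i\le N:\ a_i^2\ge n^{-1+\delta}\}.$$

### C.2 Search and screening

Choose $C_1$ so that $\omega^2r^2/8\ge(A+10)L$. For $i\le N$, round $\Pi_{d_0}v_i$ towards zero to a lattice point $p$. If $C_2\ge C_0$, then (T2) shows that $p\in\mathcal P$ and $|p-v_i|^2\le Cd_0^{1-\alpha}$. Choose $C_2$ so large that

$$|p-v_i|^2\le\min\Big(\frac{r^2}4,\ \frac{\delta L}{4\omega^2}\Big).\tag{C.3}$$

This is possible because both terms on the right are constant multiples of $L^{1-\alpha}$.

**Lemma C.1.** On $\mathcal E$, Step 2 keeps at most $n^{1/\zeta}$ candidates. For each $i\in I$ it keeps some $u_i$ such that $\sin\angle(u_i,v_i)\le\Delta/5$ and

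$$G(\Omega u_i)=c_iv_i+O(n^{-9}),\qquad |c_i|=\tilde\Theta(|a_i|).$$

*Proof. Search.* Fix $i\in I$ and take $p$ as in (C.3). For $k\ne i$ we have $\mathrm{dist}(\omega p,\mathbb Rv_k)\ge\omega r/2$. These neurons therefore contribute $O(n^{-9})$ in total to (C.1) at $\xi=\omega p$.

For neuron $i$, the exponential factor is at least $n^{-\delta/8}$. The argument of $\kappa$ lies in $[\omega r/2,2\omega L]$, so by (A.4) the $i$-th term has norm at least $n^{-1/2+3\delta/8}L^{-C}$. Comparing with (C.2) and using (T2), the candidate $u$ produced by $p$ satisfies $\sin\angle(u,v_i)\le n^{-c}$.

*Screening.* Assign a candidate $u$ to neuron $k\le N$ if $\sin\angle(u,v_k)\le\Delta/5$. There is at most one such $k$. In $G(\Omega u)$, every other neuron is damped by a factor at most $e^{-L^2/50}$. Unassigned candidates thus have score $O(n^{-1/2+\delta/8})$ and are discarded. By (A.4) and (T2), a candidate assigned to $k$ has score

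$$(1+o(1))\,|a_k||v_k|\,\kappa(\Omega)\,e^{-\Omega^2\sin^2\angle(u,v_k)/2}+O(n^{-1/2+\delta/8}).\tag{C.4}$$

If it is not discarded, then $L^2k^{-\zeta/2}\ge\frac12n^{-1/2+\delta/4}$, and so $k\le n^{1/\zeta}$.

Candidates assigned to the same neuron are within $2\Delta/5$ of each other. Those assigned to different neurons are at least $3\Delta/5$ apart. Hence Step 2 keeps exactly the best remaining candidate of each neuron.

For $i\in I$, the candidate found in the search has score $(1+o(1))|a_i||v_i|\kappa(\Omega)\ge n^{-1/2+\delta/2}L^{-C}$, so it is not discarded. The best candidate $u_i$ scores at least as much, so its exponential factor in (C.4) is at least $1/2$. The last claim now follows from (C.1) and (A.4). ∎

### C.3 Debiasing

For $i\in I$, let $D_i$ be the smallest power of two that is at least $(na_i^2)^{1/\alpha}$. Set

$$\eta_i=D_i^{(1-\alpha)/2},\qquad R_i=D_i^{(\alpha-1)/3}=\eta_i^{-2/3},\qquad F_i=F_{u_i,D_i}.$$

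On $\mathcal E$ we have $n^{\delta/\alpha}\le D_i\le n$. By the choices of $D_i$ and $K$,

$$\sqrt{D_i/n}\le C|a_i|\eta_i,\qquad (R_i\eta_i)^K\le n^{-3}.\tag{C.5}$$

Let $\mathbb E'$ be the expectation over the last $K$ batches of Step 3.

**Lemma C.2.** On $\mathcal E$, there are coefficients $b_i$, not depending on those batches, such that

$$\mathbb E'\Big\|\sum_{i\in I}b_iF_i-\sum_{i\in I}\frac{a_i}2\,|\langle\Pi_{D_i}v_i,\cdot\rangle|\Big\|^2=\tilde O\Big(\sum_{i\in I}a_i^2\eta_i^2+n^{-4}\Big).$$

*Proof.* Let $s_i$ be the norm by which Step 3 divides, and let $p_{i,0},\dots,p_{i,K}$ be the resulting vectors. Define

$$\bar p_i=\frac{\Pi_{D_i}G(\Omega u_i)}{s_i},\qquad q_i=\frac{c_i\,\Pi_{D_i}v_i}{s_i},\qquad b_i=\frac{a_is_i}{2|c_i|}.$$

Then $\mathbb E'p_{i,l}=\bar p_i$ for $l\ge1$, and $b_i|\langle q_i,z\rangle|=\frac{a_i}2|\langle\Pi_{D_i}v_i,z\rangle|$. Lemma C.1, (C.2) and (C.5) give

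$$s_i=\tilde\Theta(|a_i|),\qquad |b_i|=\tilde O(|a_i|),\qquad |p_{i,0}-\bar p_i|=\tilde O(\eta_i),\qquad |\bar p_i-q_i|\le n^{-8}.$$

In particular $|q_i|=1+o(1)$.

Splitting the identity $|t|=\frac2\pi\int_0^\infty s^{-2}(1-\cos st)\,ds$ at $s=R$ gives

$$|t|=\psi_R(t)+\rho_R(t),\qquad \rho_R(t)=-\frac2\pi\int_R^\infty\frac{\cos st}{s^2}\,ds.$$

We have $\psi_R'(t)=\frac2\pi\int_0^Rs^{-1}\sin(st)\,ds$, so $|\psi_R^{(k)}|\le2R^{k-1}$ for $k\ge1$. By Plancherel's theorem, $\int\rho_R^2\le CR^{-3}$. We now bound the three parts of

$$|\langle q_i,z\rangle|-F_i=\rho_{R_i}(\langle q_i,z\rangle)+\big(\psi_{R_i}(\langle q_i,z\rangle)-\mathbb E'F_i\big)+(\mathbb E'F_i-F_i),$$

after multiplying by $b_i$ and summing over the at most $n$ indices of $I$.

*High frequencies.* The density of $\langle q_i,z\rangle$ is bounded, so $\|\rho_{R_i}(\langle q_i,\cdot\rangle)\|^2\le CR_i^{-3}=C\eta_i^2$. For $k\ne i$, (T1) and (T2) give $\mathrm{dist}(q_i,\mathbb Rq_k)\ge\Delta/2$. Hence, for $s\ge R_i$ and every $s'$,

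$$\big|\mathbb E_z[\cos(s\langle q_i,z\rangle)\cos(s'\langle q_k,z\rangle)]\big|\le e^{-R_i^2\Delta^2/8}.$$

This is negligible because $R_i\ge n^c$. The cross terms are therefore negligible, and this part has squared norm $\tilde O(\sum_ia_i^2\eta_i^2+n^{-4})$.

*Bias.* The batches are independent. So $\mathbb E'F_i(z)$ is the Taylor polynomial of degree $K$ of $\psi_{R_i}$ at $\langle p_{i,0},z\rangle$, evaluated at $\langle\bar p_i,z\rangle$. By Taylor's theorem and (C.5),

$$\|\mathbb E'F_i-\psi_{R_i}(\langle q_i,\cdot\rangle)\|\le CR_i^K|\bar p_i-p_{i,0}|^{K+1}+2|\bar p_i-q_i|=\tilde O(n^{-3}).$$

By the triangle inequality, this part has norm $\tilde O(n^{-2})$.

*Fluctuations.* Fix the test point $z$. Put $\mu_i=\langle\bar p_i-p_{i,0},z\rangle$ and $X_{l,i}=\langle p_{i,l}-\bar p_i,z\rangle$. The vectors $X_1,\dots,X_K\in\mathbb R^I$ are independent and centred, with a common covariance $\Lambda$.

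The frequencies satisfy $|\Omega u_i\pm\Omega u_k|\ge3L/5$ for $i\ne k$, so Lemma A.4 applies to them. For $\theta\in\mathbb R^I$, use (A.3) with $t_i=\theta_i\Pi_{D_i}z/s_i$, together with $|\bar y|\le L^4$. This gives $\theta^\top\Lambda\theta\le\sum_i\theta_i^2\tau_i^2$, that is,

$$\Lambda\preceq\mathrm{diag}(\tau_i^2),\qquad \tau_i=\frac{L^C\,|\Pi_{D_i}z|}{\sqrt n\,|a_i|}.$$

For a non-empty $S\subset\{1,\dots,K\}$, the vector $(\prod_{l\in S}X_{l,i})_i$ is centred and its covariance is the entrywise power $\Lambda^{\circ|S|}$. By the Schur product theorem, $\Lambda^{\circ|S|}\preceq\mathrm{diag}(\tau_i^{2|S|})$.

Expand each product $\prod_{l\le k}(\mu_i+X_{l,i})$. Then $\sum_ib_i(F_i-\mathbb E'F_i)$ is a sum of a bounded number of terms, indexed by $1\le k\le K$ and non-empty $S\subset\{1,\dots,k\}$:

$$\sum_i\frac{b_i\,\psi_{R_i}^{(k)}(\langle p_{i,0},z\rangle)}{k!}\,\mu_i^{k-|S|}\prod_{l\in S}X_{l,i}.$$

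The second moment of such a term under $\mathbb E'$ is at most

$$4\sum_ib_i^2R_i^{2k-2}\mu_i^{2(k-|S|)}\tau_i^{2|S|}.$$

As functions of $z$, both $\mu_i$ and $\tau_i$ have $L^q$ norm $\tilde O(\eta_i)$ for every fixed $q$, the latter by (C.5). Integrating over $z$ gives $\tilde O\big(\sum_ia_i^2\eta_i^2(R_i\eta_i)^{2k-2}\big)$. Since $R_i\eta_i\le1$, the lemma follows. ∎

### C.4 Proof of Theorem 2

Since $\mathrm{ReLU}(t)=(t+|t|)/2$,

$$f_\star=\tfrac12\langle\bar v,z\rangle+\tfrac12\sum_ia_i|\langle v_i,z\rangle|,\qquad \bar v=\sum_ia_iv_i,\qquad \mathbb E\bar v_j^2=\sigma_j.$$

With $d=\lceil n^{1/\alpha}\rceil$, define

$$f^\circ=\tfrac12\langle\Pi_d\bar v,z\rangle+\tfrac12\sum_{i\in I}a_i|\langle\Pi_{D_i}v_i,z\rangle|.$$

The set $I$ and the levels $D_i$ depend only on the magnitudes $|a_i|$. The signs of the $a_i$ are independent of these magnitudes and of the $v_i$. Cross terms between neurons therefore vanish in expectation, and

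$$\mathbb E\|f_\star-f^\circ\|^2\le C\Big(d^{1-\alpha}+\mathbb E\sum_{i\notin I}a_i^2+\mathbb E\sum_{i\in I}a_i^2\eta_i^2\Big).$$

The first term is at most $n^{1/\alpha-1}$. For the second,

$$\mathbb E\sum_{i\notin I}a_i^2\le\sum_i\min(\sigma_i^{(1)},n^{-1+\delta})+O(n^{-30})\le Cn^{-(1-\delta)(1-1/\zeta)}.$$

For the third, use that $na_i^2\ge1$ on $I$ and that $\beta=\min(\alpha,\zeta)$:

$$\mathbb E\sum_{i\in I}a_i^2\eta_i^2\le\frac1n\,\mathbb E\sum_{i\in I}(na_i^2)^{1/\alpha}\le\frac1n\,\mathbb E\sum_{i\le N}(na_i^2)^{1/\beta}\le Cn^{1/\beta-1}L.$$

On $\mathcal E$, the space used in Step 4 has dimension $\tilde O(n^{1/\beta})$ by Lemma C.1. It contains $\frac12\langle\Pi_d\bar v,z\rangle+\sum_{i\in I}b_iF_i$, whose distance to $f^\circ$ is bounded by Lemma C.2. Apply Lemma A.1(b) to the last batch, conditionally on the teacher and the other batches.

Outside $\mathcal E$, an event of probability $O(n^{-2})$, we have $\|\hat f-\bar f\|\le2L^4$. Together with (A.2), this gives

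$$\mathbb ER(\hat f)\le\tilde O(n^{1/\beta-1})+Cn^{-(1-\delta)(1-1/\zeta)}.$$

If $\beta=\alpha$, this is the stated bound. If $\beta=\zeta$, the first term is absorbed by the second. The statements about optimality follow from Theorem 1. ∎
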